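\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Dense Network Formation with Reciprocity and Triadic Externalities:
A Cube-Root Minimax Rate under Unrestricted Equilibrium Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a dense directed network of $n$ agents, formed in a complete-information game with sender and receiver effects, a positive reciprocity effect, and externalities from third parties.
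Equilibrium selection is unrestricted.
Without externalities, and with grouped individual effects, the reciprocity effect is known to be estimable with an error of order $1/n$.
We show that a taste for transitivity or common friends changes this order to $n^{-1/3}$.
More precisely, if the externality coefficient is bounded by $\tau$, where $(\ln n)^3/n\ll\tau=O(1)$, the minimax error is of exact order $(\tau^2/n)^{1/3}$.
The lower bound holds because, with high probability, all payoff parameters in a ball of that radius share a common equilibrium.
The upper bound is attained by a three-step estimator based on one-way links.
It requires a parametric error distribution and an exogenous link-specific covariate that identifies the two-player game.
For fixed $\tau$, and under an observable rank condition, the estimator also attains the optimal rate $n^{-1/3}$ for the externality and homophily coefficients and, in average absolute error, for the individual effects.
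\end{abstract}

\section{Introduction}

People tend to return links, and they tend to link to friends of their friends.
An empirical model of a directed network should allow for both motives, together with unobserved differences in sociability and popularity.
A complete-information game with these features has many equilibria, and researchers usually prefer not to assume which one is played.
This paper determines how accurately the payoffs of such a game can then be estimated when the network is dense.

The existing results fall into two groups.
In the first, dyads do not interact, and the common parameters are estimated with an error of order $1/n$ (\citealp{graham}; \citealp{dzemski}).
\citet{hoshino} brings strategic reciprocity into this group.
In his model each dyad plays its own game, which may have both ``no link'' and ``mutual link'' as equilibria.
One-way links are the same in all equilibria, so their likelihood is free of the selection rule, as in \citet{br} and \citet{berry}.
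With grouped individual effects he obtains the parametric rate.
He names externalities across dyads as the first open problem, and conjectures that they would require partial identification.

The second group allows such externalities.
Some studies obtain tractability from private information (\citealp{leung}; \citealp{ridder}) or from restrictions on how an equilibrium is reached (\citealp{mele}; \citealp{leungmoon}).
Others derive bounds (\citealp{prt}; \citealp{sheng}).
Three papers are closest to ours.
\citet{pelican} test for the absence of strategic interaction, allowing for sender and receiver effects and unrestricted selection.
\citet{glx} derive identifying restrictions for undirected networks with fixed effects, and obtain point identification in a logistic case, provided that tetrad probabilities can be consistently estimated.
\citet{gaoli} construct finite-sample confidence sets from one undirected network under any selection, without fixed effects.
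To our knowledge, the best attainable rate in a game with both reciprocity and externalities has not been determined.

We add to Hoshino's payoff a vector of network statistics whose coefficient has norm at most $\tau$.
Our main result, Theorem \ref{thm:minimax}, is that the minimax rate for the reciprocity effect is
\begin{equation}\label{eq:delta}
 \delta_n\equiv(\tau^2/n)^{1/3},
\end{equation}
with no logarithmic factor, whenever $(\ln n)^3/n\ll\tau=O(1)$.
The statistics may be any subgraph densities, provided that they include one such as transitivity, supported links, or mutual friends.
We assume bounded payoff indices, a reciprocity effect bounded away from zero, a parametric error distribution, and an exogenous link-specific covariate that identifies the two-player game.
The individual effects need not be grouped.

This gives a quantitative answer to Hoshino's conjecture.
One large network still identifies the reciprocity effect, and under a rank condition it identifies the externalities as well.
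However, for fixed $\tau$ the rate is the sixth root of the number of dyads, which is slower even than the square root of the number of agents.
The parametric rate is already lost when $\tau$ is slightly larger than $1/n$.
Knowing the individual effects does not improve the rate, and neither does observing polynomially many independent networks.

The lower bound comes from the dyadic multiplicity that is harmless in the pairwise model.
The following heuristic explains the exponent.
Call a link fragile if its marginal payoff is within $\delta$ of zero.
Each agent has about $n\delta$ fragile links.
She also belongs to a positive fraction of dyads in which both no link and a mutual link are stable, and the outcome in those dyads changes her numbers of common friends.
Let her fragile links decide each such dyad by majority vote.
One vote among $n\delta$ has correlation of order $(n\delta)^{-1/2}$ with the result, so every fragile payoff moves by about $\tau(n\delta)^{-1/2}$ in its preferred direction.
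This exceeds $\delta$ as long as $\delta$ is a small multiple of $\delta_n$.
We prove that there is indeed an equilibrium with no fragile link, and such an equilibrium survives every small change in the payoffs.
The upper bound shows that no selection rule can do more harm than this, up to a constant.

Several tools are borrowed.
The voting scheme is a form of the Hebbian storage rule of \citet{hopfield}, and states that are stable with a uniform margin have been studied in spin glasses \citep{dandi}.
The upper bound uses the max-norm class of \citet{srebro}, together with a contraction argument familiar from one-bit matrix completion \citep{davenport}.
The additional difficulty here is that the matrix of thresholds generating the data is itself chosen after the shocks are realized.
Our second estimation step is a Fisher scoring correction, in the spirit of orthogonal moments \citep{dml}.

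\paragraph{Organization of the paper:}
Section \ref{sec:model} sets out the model and the lower bound.
Section \ref{sec:est} presents the estimator and the matching upper bound.
Section \ref{sec:conc} concludes, and the Appendix contains the proofs.

\paragraph{Notation:}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|\cdot\|_\op$ for the operator norm.
Let $n\ge3$ and $N\equiv n(n-1)$.
The letters $c$ and $C$ denote positive constants that may change from line to line.
They depend only on the objects held fixed in the assumptions, and not on $n$, $\tau$, the parameter value, or the selection rule.

\section{Model Setup and Identification}\label{sec:model}

\subsection{Network formation with reciprocity and externalities}

Let $G=(g_{i,j})$ be the adjacency matrix of a directed network without self-loops.
The marginal payoff of agent $i$ from a link to $j$ is
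\[
 u_{i,j}(G;\theta)=V_{i,j}\beta_V+X_{i,j}^\top\beta_X+A_i+B_j+\alpha g_{j,i}+\gamma^\top s_{i,j}(G)-\epsilon_{i,j}.
\]
Here $Z_{i,j}=(V_{i,j},X_{i,j}^\top)^\top$ is observed, $V_{i,j}$ is scalar, and $A_i$ and $B_j$ are the sender and receiver effects.
The parameter $\alpha$ is the reciprocity effect, and $s_{i,j}(G)$ is a vector of known network statistics.
Both $Z_{i,j}$ and $s_{i,j}$ have fixed dimension.
The case $\gamma=0$ is the model of \citet{hoshino}.

A network $G$ is an \emph{equilibrium} at $\theta$ if
\begin{equation}\label{eq:eqm}
 g_{i,j}=\one\{u_{i,j}(G;\theta)\ge0\}\quad\text{for all }i\ne j.
\end{equation}
This is the single-deviation stability of \citet{pelican}.
When $s_{i,j}$ does not involve the links sent by $i$, it is the pure Nash condition for the payoff $\sum_jg_{i,j}u_{i,j}$.

\begin{assumption}\label{as:error}
(i) The pairs $(\epsilon_{i,j},\epsilon_{j,i})$, $i<j$, are i.i.d.\ and independent of the covariates.
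They have joint CDF $H(\cdot,\cdot;\rho)$ and common marginal CDF $F$, where the functions $H$ and $F$ are known.
(ii) $F$ and $H$ are twice continuously differentiable in all arguments, $F$ has a bounded density, and $H(\cdot,\cdot;\rho)$ has an everywhere positive density.
\end{assumption}

Let $\zeta=(\beta_V,\alpha,\rho)$ and $\theta=(\zeta,\beta_X,\gamma,\mathbf A,\mathbf B)$, where $\mathbf A=(A_i)$ and $\mathbf B=(B_i)$.
Fix a constant $L\ge1$, and let $\tau=\tau_n\in(0,L]$.

\begin{assumption}\label{as:space}
(i) $\|Z_{i,j}\|\le L$.
(ii) The parameter space $\Theta_n(\tau)$ is given by $\zeta\in\mathcal Z$, $\|\beta_X\|\le L$, $\|\gamma\|\le\tau$, $|A_i|\le L$, $|B_i|\le L$, and $\sum_iA_i=0$.
Here $\mathcal Z$ is a fixed compact box with nonempty interior on which $\alpha>0$.
\end{assumption}

A \emph{selection rule} at $\theta$ is any measurable, possibly randomized, map from the covariates and shocks to a network, which returns an equilibrium whenever one exists.
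The researcher observes the covariates and the selected network.
If $\gamma^\top s_{i,j}(G)$ is nondecreasing in $G$, an equilibrium always exists by Tarski's theorem.
Otherwise, we adopt the convention that no estimation error is recorded when there is no equilibrium.

\subsection{Network statistics}

Let $D_{i,k}\equiv(g_{i,k},g_{k,i})\in\mathcal D\equiv\{00,01,10,11\}$ be the state of a dyad.
A statistic is \emph{triadic} if it equals
\begin{equation}\label{eq:triad}
 \frac1n\sum_{k\ne i,j}\psi(D_{i,k},D_{j,k})
\end{equation}
for a fixed kernel $\psi:\mathcal D^2\to\mathbb R$.
We call $\psi$ \emph{responsive} if at least one of the functions
\[
 b\mapsto\psi(11,b)-\psi(00,b),\qquad a\mapsto\psi(a,11)-\psi(a,00)
\]
is not constant.
In words, the effect of one agent's mutual link with a third party depends on how the other agent is connected to that party.

\begin{example}[Triadic statistics]\label{ex:triad}
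The summands $g_{i,k}g_{k,j}$ (transitivity), $g_{i,k}(g_{k,j}+g_{j,k})$ (the marginal count of transitive triads), $g_{k,i}g_{k,j}$ (supported links), and $g_{i,k}g_{k,i}g_{j,k}g_{k,j}$ (mutual friends) all have responsive kernels.
Degree statistics, such as the one with summand $g_{k,j}$, have \emph{additive} kernels $\psi(a,b)=\psi_1(a)+\psi_2(b)$.
Additive kernels are not responsive.
\end{example}

Our upper bound covers a wider class.
Let $\M$ be the set of $n\times n$ matrices with entries $M_{i,j}=\langle a_i,b_j\rangle$, where the $a_i$ and $b_j$ are vectors of any common dimension and of norm at most $L$.

\begin{assumption}\label{as:stat}
For every network $G$ and every vector $v$ with $\|v\|\le1$, the array $(v^\top s_{i,j}(G))$ agrees off the diagonal with a member of $\M$.
\end{assumption}

For \eqref{eq:triad}, take vectors indexed by $(k,a)$, with entries $n^{-1/2}\one\{k\ne i,D_{i,k}=a\}$ and $n^{-1/2}\one\{k\ne j\}\psi(a,D_{j,k})$.
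The same factorization works for the density of any fixed subgraph rooted at $i$ and $j$ that has no link between the roots, with the vectors indexed by the positions of the remaining vertices.
Linear combinations are handled by concatenating vectors.
Thus any fixed list of such densities satisfies Assumption \ref{as:stat} for a suitable $L$.

The next assumption is needed only for the lower bound.

\begin{assumption}\label{as:resp}
For some fixed unit vector $\gamma_*$, the statistic $\gamma_*^\top s_{i,j}$ is triadic with a responsive kernel.
\end{assumption}

\subsection{Limits of identification}

We call an equilibrium \emph{$r$-strict} if $|u_{i,j}(G;\theta)|\ge r$ for all $i\ne j$.
The following theorem is the main step toward the lower bound.

\begin{theorem}[Strict equilibria]\label{thm:strict}
Suppose that Assumptions \ref{as:error}--\ref{as:resp} hold.
There are constants $c_0,C_0>0$ with the following property.
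Let $C_0(\ln n)^3/n\le\tau\le L$, and let $\theta_0$ be any point of $\Theta_n(\tau)$ with $\gamma_0=\tau\gamma_*$.
Then, conditionally on any value of the covariates, a $c_0\delta_n$-strict equilibrium at $\theta_0$ exists with probability at least $1-\exp\{-c_0(\tau n)^{1/3}\}$.
\end{theorem}

Responsiveness is preserved when $\psi$ changes sign.
The theorem therefore also gives existence of an equilibrium, with high probability, under negative externalities.

\begin{theorem}[Lower bound]\label{thm:lower}
Under the conditions of Theorem \ref{thm:strict}, there is a constant $c>0$ such that the following holds for
\[
 \mathcal B_n\equiv\{\theta\in\Theta_n(\tau):\rho=\rho_0,\ \|\theta-\theta_0\|_\infty\le c\delta_n\}.
\]
\begin{enumerate}[(i)]
\item There are deterministic selection rules, one for each $\theta\in\mathcal B_n$, which all return the same equilibrium outside a single event of probability at most $\exp\{-c_0(\tau n)^{1/3}\}$.
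\item Suppose that $R$ independent networks are generated by these rules.
For any $\theta_1,\theta_2\in\mathcal B_n$, any estimator $\hat\theta$, and any seminorm $|\cdot|$,
\[
 \max_{k=1,2}\Pr{}_{\theta_k}\left(|\hat\theta-\theta_k|\ge\tfrac12|\theta_1-\theta_2|\right)
 \ge\tfrac12\left(1-R\exp\{-c_0(\tau n)^{1/3}\}\right).
\]
\end{enumerate}
\end{theorem}

The two points in (ii) may differ only in $\alpha$.
The bound then applies even if the researcher knows every other parameter, including any group structure of the individual effects.
For fixed $\tau$, it remains in force with $\exp(cn^{1/3})$ independent networks.

\section{Three-Step Estimation}\label{sec:est}

\subsection{First-step ML estimator}

Define
\[
 \mu_{i,j}(\theta)\equiv X_{i,j}^\top\beta_X+A_i+B_j+\gamma^\top s_{i,j}(G),
\]
where $G$ is the observed network, and let $\theta_0$ be the true parameter.
Since $\alpha_0>0$, every equilibrium satisfies
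\begin{equation}\label{eq:oneway}
 D_{i,j}=10\iff
 \epsilon_{i,j}\le\mu_{i,j}(\theta_0)+V_{i,j}\beta_{0,V}\ \text{ and }\
 \epsilon_{j,i}>\mu_{j,i}(\theta_0)+V_{j,i}\beta_{0,V}+\alpha_0.
\end{equation}
For $i<j$, let $y_{i,j}=D_{i,j}$ if the dyad has a one-way link, and $y_{i,j}=*$ otherwise.
For $t=(\mu,\mu',\zeta)\in\mathbb R^2\times\mathcal Z$ and $v\in\mathbb R^2$, put
\begin{align*}
 P_{10}(t;v)&\equiv F(\mu+v_1\beta_V)-H(\mu+v_1\beta_V,\ \mu'+v_2\beta_V+\alpha;\rho),\\
 P_{01}(t;v)&\equiv F(\mu'+v_2\beta_V)-H(\mu+v_1\beta_V+\alpha,\ \mu'+v_2\beta_V;\rho),
\end{align*}
and $P_*\equiv1-P_{10}-P_{01}$.
These are the outcome probabilities of an isolated two-player game.
Write $\mathbf V_{i,j}=(V_{i,j},V_{j,i})$, $\ell_{i,j}(t;y)=\ln P_y(t;\mathbf V_{i,j})$, and $t_{i,j}(\theta)=(\mu_{i,j}(\theta),\mu_{j,i}(\theta),\zeta)$.
The first step is
\[
 \hat\theta\in\arg\max_{\theta\in\Theta_n(\tau)}\ \sum_{i<j}\ell_{i,j}(t_{i,j}(\theta);y_{i,j}).
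\]
This is Hoshino's first step with $s_{i,j}(G)$ added as a regressor.
The objective is only a pseudo-likelihood, because $s_{i,j}(G)$ can depend on all the shocks.

\begin{assumption}\label{as:id}
(i) The $X_{i,j}$ are nonrandom, and the $\mathbf V_{i,j}$, $i<j$, are i.i.d.\ with a fixed, possibly unknown, distribution.
(ii) For each compact $\mathcal T\subset\mathbb R^2\times\mathcal Z$ there is $c>0$ such that
\[
 \sum_y\E\,[P_y(t;\mathbf V_{1,2})-P_y(t';\mathbf V_{1,2})]^2\ge c\|t-t'\|^2\quad\text{for all }t,t'\in\mathcal T.
\]
\end{assumption}

Part (i) leaves the relation between $X$ and the individual effects unrestricted, but it requires $V$ to be an exogenous link-specific shifter.
Part (ii) concerns only the two-player game.
It holds in the bivariate probit specification, with $\rho$ unknown and $V$ bounded.

\begin{lemma}\label{lem:probit}
Suppose that $H$ is the standard bivariate normal CDF with correlation $\rho$, that $\beta_V>0$ and $|\rho|<1$ on $\mathcal Z$, and that $\mathbf V_{1,2}$ has a density bounded away from zero on some open square.
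Then Assumption \ref{as:id}(ii) holds.
\end{lemma}

\subsection{Scoring correction and final estimator}

The information matrix of the two-player game is $\I(t)\equiv\E\,\I(t;\mathbf V_{1,2})$, where
\[
 \I(t;v)\equiv\sum_y\frac{\partial_tP_y(t;v)\,\partial_tP_y(t;v)^\top}{P_y(t;v)}.
\]
We estimate it by $\hat\I(t)\equiv(2/N)\sum_{i<j}\I(t;\mathbf V_{i,j})$.
The second step corrects each dyad separately.
With $\hat t_{i,j}=t_{i,j}(\hat\theta)$, set
\[
 \tilde t_{i,j}=(\tilde\mu_{i,j},\tilde\mu_{j,i},\tilde\zeta_{i,j})
 \equiv\hat t_{i,j}+\hat\I(\hat t_{i,j})^{-1}\partial_t\ell_{i,j}(\hat t_{i,j};y_{i,j}),\qquad i<j,
\]
using a generalized inverse if necessary.

The third step sets $\tilde\zeta\equiv(2/N)\sum_{i<j}\tilde\zeta_{i,j}$.
It obtains $(\tilde\beta_X,\tilde\gamma,\tilde{\mathbf A},\tilde{\mathbf B})$ by least squares regression of $\tilde\mu_{i,j}$ on $\xi_{i,j}\equiv(X_{i,j}^\top,s_{i,j}(G)^\top)^\top$ and on sender and receiver dummies, over all $i\ne j$, with $\sum_i\tilde A_i=0$.
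Let $\ddot\xi_{i,j}$ be the residual from regressing $\xi_{i,j}$ on the dummies, and define the observable quantity
\[
 \lambda_n\equiv\lambda_{\min}\Big(N^{-1}\sum_{i\ne j}\ddot\xi_{i,j}\ddot\xi_{i,j}^\top\Big).
\]
None of the three steps requires solving for an equilibrium.

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose that Assumptions \ref{as:error}--\ref{as:stat} and \ref{as:id} hold, and that $(\ln n)^3/n\le\tau\le L$.
For every $\theta_0\in\Theta_n(\tau)$, with probability at least $1-C/n$, the following hold simultaneously for all equilibria $G$ at $\theta_0$.
\begin{enumerate}[(i)]
\item $\|\tilde\zeta-\zeta_0\|\le C\delta_n$.
\item If $\lambda_n>0$, then
\[
 \|\tilde\beta_X-\beta_{0,X}\|+\|\tilde\gamma-\gamma_0\|
 +\frac1n\sum_{i=1}^n\big(|\tilde A_i-A_{0,i}|+|\tilde B_i-B_{0,i}|\big)\le\frac{Cn^{-1/3}}{\lambda_n}.
\]
\item If every coordinate of $s_{i,j}$ is triadic with an additive kernel, then $\|\tilde\zeta-\zeta_0\|\le C\sqrt{\tau\ln n/n}$.
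\end{enumerate}
\end{theorem}

Part (i) needs no rank condition, so it applies even when the network statistics are collinear with the individual effects.
Part (iii) shows that degree externalities alone do not produce the cube-root rate.

\subsection{The minimax rate}

For a scalar component $\theta^{(k)}$ of the parameter, define
\[
 \mathcal R_n^{(k)}(r)\equiv\inf_{\hat\theta^{(k)}}\ \sup_{\theta\in\Theta_n(\tau)}\ \sup_{\text{selection rules}}\Pr\big(|\hat\theta^{(k)}-\theta^{(k)}|\ge r\big).
\]

\begin{theorem}[Minimax rate]\label{thm:minimax}
Suppose that Assumptions \ref{as:error}--\ref{as:resp} and \ref{as:id} hold, that $\tau\le L$, and that $n\tau/(\ln n)^3\to\infty$.
If $\theta^{(k)}$ is $\alpha$ or $\beta_V$, then there are constants $0<c<C$ such that
\[
 \liminf_{n\to\infty}\mathcal R_n^{(k)}(c\delta_n)\ge\tfrac12,
 \qquad\lim_{n\to\infty}\mathcal R_n^{(k)}(C\delta_n)=0.
\]
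The same holds if, for any fixed $K$, up to $n^K$ independent networks are observed.
\end{theorem}

\begin{remark}[The remaining payoff parameters]\label{rem:rank}
Let $\tau$ be fixed.
Consider a subset of $\Theta_n(\tau)$ that contains a set $\mathcal B_n$ from Theorem \ref{thm:lower}, and on which $\lambda_n\ge c$ in every equilibrium with probability tending uniformly to one.
On such a subset, Theorems \ref{thm:lower} and \ref{thm:upper}(ii) show that $n^{-1/3}$ is also the minimax rate for $\beta_X$, for $\gamma$, and for the individual effects in average absolute error.

Group heterogeneity can supply this rank condition.
Suppose that $X$ is absent and $s_{i,j}=n^{-1}\sum_kg_{i,k}g_{k,j}$.
Suppose also that there are two sets of agents, each of size at least $cn$, such that every sender effect in the first exceeds every sender effect in the second by at least $\alpha+|\gamma|+2L|\beta_V|+c$.
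If the same is true of the receiver effects, possibly with other sets, the rank condition holds; see Appendix \ref{app:rank}.
\end{remark}

\section{Conclusion}\label{sec:conc}

In the pairwise game, the choice between no link and a mutual link does not affect the one-way links.
With responsive triadic externalities, these choices can be coordinated across dyads so as to conceal any payoff change smaller than a constant multiple of $(\tau^2/n)^{1/3}$.
Under our assumptions this is the exact minimax rate for the reciprocity effect, and a corrected version of the one-way-link estimator attains it.

The results have several limitations.
First, the lower bound is a worst case over selection rules.
It shows that a faster uniform rate requires further restrictions, and it does not say that every selection rule leads to slow estimation.
Second, we do not characterize the sharp identified set for fixed $n$, which corresponds to observing infinitely many networks.
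Third, we obtain rates but no limit distribution, and for $(\beta_X,\gamma,\mathbf A,\mathbf B)$ our bounds match only for fixed $\tau$.
Finally, we do not treat sparse networks or the case $\alpha=0$, and the first step remains a nonconcave optimization problem.

\appendix
\section*{Appendix}

\section{Notations and Standard Inequalities}

Throughout, $m\equiv(\tau n)^{1/3}\ge\ln n$ and $\delta\equiv\delta_n$, so that
\[
 \delta=\tau/m=m^2/n.
\]
For random variables $f_{i,j}$ indexed by nonrandom arguments, write $\G f\equiv\sum_{i<j}(f_{i,j}-\E f_{i,j})$.
Expectations are always taken with those arguments held fixed.
Random arguments are substituted only into bounds that hold uniformly.

The class $\M$ contains $0$ and is closed under transposition.
Each $M\in\M$ is a product of two matrices of Frobenius norm at most $L\sqrt n$.
Hence, for every matrix $\Xi$,
\begin{equation}\label{eq:dual}
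 \Big|\sum_{i,j}M_{i,j}\Xi_{i,j}\Big|\le L^2n\|\Xi\|_\op.
\end{equation}

We use Hoeffding's and Bernstein's inequalities in the following form.
A sum of independent centered variables bounded by $b_k\le b$, with total variance $v$, exceeds each of $(2z\sum_kb_k^2)^{1/2}$ and $\sqrt{2vz}+bz$ in absolute value with probability at most $2e^{-z}$.
We also use five further facts.
\begin{enumerate}[(F1)]
\item A $K$-Lipschitz function of a standard normal vector deviates from its mean by more than $K\sqrt{2z}$ with probability at most $2e^{-z}$ \citep[Theorem 5.6]{blm}.
\item Let an $n\times n$ matrix have independent centered entries, bounded by $b$ and with variances at most $v$.
Its operator norm is at most $C(\sqrt{nv}+b\sqrt z)$ with probability at least $1-2ne^{-z}$, and has mean at most $C(\sqrt{nv}+b\sqrt{\ln n})$.
This is \citet[Corollary 3.12 and Remark 3.13]{bvh}, applied to the symmetric dilation.
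\item If the points of a finite set $T$ are at mutual distance at least $r$, and $\Gamma$ is standard normal, then $r\sqrt{\ln|T|}\le C\,\E\max_{x\in T}\langle\Gamma,x\rangle$ \citep[Theorem 3.18]{lt}.
\item Let the $a_k$ be independent bounded variables, the $\sigma_k$ independent random signs, and $T$ a bounded set.
If $\phi$ is $K$-Lipschitz with $\phi(0)=0$, then symmetrization and contraction \citep[Lemma 6.3 and Theorem 4.12]{lt} give
\[
 \E\sup_{x\in T}\sum_k[\phi(a_kx_k)-\E\phi(a_kx_k)]\le4K\,\E\sup_{x\in T}\Big|\sum_k\sigma_ka_kx_k\Big|.
\]
\item Let $Q=\max_x\sum_k\one\{E_{k,x}\}$, where the event $E_{k,x}$ depends only on the $k$-th of a family of independent variables.
Then $Q$ is self-bounding, and $\Pr(Q\ge\E Q+r)\le\exp\{-r^2/(2\E Q+2r/3)\}$ \citep[Theorem 6.12]{blm}.
In particular, $Q\le2\E Q+Cz$ with probability at least $1-e^{-z}$.
\end{enumerate}

\section{Proofs of Theorems}

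\subsection*{Proof of Theorem \ref{thm:strict}}

Condition on the covariates.
In this proof, $\alpha=\alpha_0$, and $s_{i,j}$ denotes the scalar statistic $\gamma_*^\top s_{i,j}$, with kernel $\psi$.
Then
\[
 u_{i,j}=\pi_{i,j}+\alpha g_{j,i}+\tau s_{i,j}(G)-\epsilon_{i,j},
\]
where the $\pi_{i,j}$ are bounded constants.
Let $h=c_*\delta$, where $c_*\in(0,1]$ will be fixed in Step 3.
By taking $C_0$ large, we can make $n$ and $m/\ln n$ as large, and $\delta$ as small, as we wish.
In particular, we assume $h<\min\{1,\alpha/8\}$.

We construct the shocks and a network together, using auxiliary randomness.
The shocks will have the required distribution, and the network will be an $(h/2)$-strict equilibrium with high probability.
This suffices, because the existence of such an equilibrium is an event determined by the shocks.

Define $\omega(11)=1$, $\omega(00)=-1$, and $\omega(01)=\omega(10)=0$.
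For $\chi:\mathcal D\to[-1,1]$ with $\sum_a\chi(a)=0$, put
\[
 k_1=\frac1{32}\sum_{a,b}\psi(a,b)\omega(a)\chi(b),\quad
 k_2=\frac1{32}\sum_{a,b}\psi(a,b)\chi(a)\omega(b),\quad
 k_3=\frac1{16}\sum_{a,b}\psi(a,b)\omega(a)\omega(b).
\]
Since $\psi$ is responsive, we can fix $\chi$ so that $(k_1,k_2)\ne(0,0)$.
We then fix $\varsigma\in\{-1,1\}$ with $k_1+\varsigma k_2\ne0$.

\medskip\noindent\textbf{Step 1: A plan for each dyad.}
Let $i<j$, and let $(e_{i,j},e_{j,i})\in\mathbb R^2$ be given.
Let $w_{i,j}$ be the smallest $w\in\{0,1,2\}$ for which both $e_{i,j}-3hw$ and $e_{j,i}-3h\varsigma w$ are at distance more than $h$ from $\{0,\alpha\}$.
Such a $w$ exists, because $\alpha>8h$ implies that each coordinate rules out at most one value.
Put $w_{j,i}=\varsigma w_{i,j}$ and $w_{i,i}=0$.
The \emph{planned state} of the dyad is the smallest solution of the monotone system
\begin{equation}\label{eq:plan}
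 g_{i,j}=\one\{\alpha g_{j,i}+3hw_{i,j}-e_{i,j}\ge0\},\qquad
 g_{j,i}=\one\{\alpha g_{i,j}+3hw_{j,i}-e_{j,i}\ge0\}.
\end{equation}
Both expressions inside the indicators exceed $h$ in absolute value.

Let $J_D=[-2,-1]\cup[\alpha+1,\alpha+2]$ and $J_F=[\alpha/3,2\alpha/3]$.
We have $w_{i,j}=0$ on $J_D^2\cup J_F^2$.
On $J_D^2$, the only solution of \eqref{eq:plan} has a link exactly where $e<0$.
On $J_F^2$, both $00$ and $11$ are solutions, and the planned state is $00$.

\medskip\noindent\textbf{Step 2: A baseline for the statistics.}
For a nonrandom array $S$ with $\|S\|_\infty\le\|\psi\|_\infty$, let $e_{i,j}=\epsilon_{i,j}-\pi_{i,j}-\tau S_{i,j}$.
The density of $(e_{i,j},e_{j,i})$ is bounded away from zero on $[-2,\alpha+2]^2$, uniformly in $S$, $i$, and $j$.
Hence, for a constant $p\in(0,1/2)$, its distribution can be written as
\begin{equation}\label{eq:mix}
 p\,\mathrm{Unif}(J_D^2)+p\,\mathrm{Unif}(J_F^2)+(1-2p)\,\nu_{i,j}
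\end{equation}
for some probability measure $\nu_{i,j}$.
Define
\[
 q_{i,k}(a;S)\equiv\Pr(\text{the planned value of }D_{i,k}\text{ is }a)+\tfrac p2\,\omega(a).
\]
This is the distribution of $D_{i,k}$ if the plan is followed, except that a fair coin chooses between $00$ and $11$ in the second component of \eqref{eq:mix}.
It is continuous in $S$, because translation of a density is continuous in $L^1$.
By Brouwer's theorem, there is an $S$ with
\begin{equation}\label{eq:fix}
 S_{i,j}=\frac1n\sum_{k\ne i,j}\sum_{a,b}\psi(a,b)\,q_{i,k}(a;S)\,q_{j,k}(b;S)\quad\text{for all }i\ne j.
\end{equation}
We fix this $S$.

\medskip\noindent\textbf{Step 3: Construction.}
Independently across dyads, assign the type \emph{dominant}, \emph{free}, or \emph{residual}, with probabilities $p$, $p$, and $1-2p$.
Let $\one^D_{i,j}$ and $\one^F_{i,j}$ indicate the first two types.
For the free and residual dyads, draw $(e_{i,j},e_{j,i})$ from the corresponding component of \eqref{eq:mix}.
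Let $\mathcal F$ be the $\sigma$-field generated so far.

The matrix $W=(w_{i,j})$ is $\mathcal F$-measurable, since it vanishes on dominant dyads.
Its entries above the diagonal are independent, and $\Pr(w_{i,j}\ne0)\le Ch$ because $F$ has a bounded density.
Applying (F2) to the upper triangular part with $z=nh$, we get $\|W-\E W\|_\op\le C\sqrt{nh}$ on an event $\mathcal E$ of probability at least $1-2n\exp(-c_*m^2)$.
Set
\[
 k_0\equiv\exp(-1)\,p^2(k_1+\varsigma k_2),\qquad\kappa\equiv\frac{3h}{\tau k_0}=\frac{3c_*}{k_0m}.
\]
On $\mathcal E$ we have $\|\kappa(W-\E W)\|_\op\le Cc_*^{3/2}$, where $C$ does not depend on $c_*$.
Fix $c_*$ so that this bound is at most one.
Let $U=\kappa(W-\E W)$ on $\mathcal E$, and $U=0$ otherwise.
Then $U^\top=\varsigma U$ and $\|U\|_\op\le1$.

Let $\Gamma$ and $\Gamma'$ be $n\times n$ standard normal matrices, independent of each other and of $\mathcal F$.
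Define
\[
 \Lambda_{i,k}\equiv\sum_lU_{i,l}\Gamma_{l,k}+\big(1-(UU^\top)_{i,i}\big)^{1/2}\,\Gamma'_{i,k}.
\]
Given $\mathcal F$, the entries of $\Gamma$ and $\Lambda$ are jointly normal with mean zero and variance one.
Entries in different columns are independent.
For $i\ne j$,
\begin{equation}\label{eq:cov}
 \mathrm{Cov}(\Lambda_{i,k},\Gamma_{j,k}\mid\mathcal F)=U_{i,j},\qquad
 \mathrm{Cov}(\Lambda_{i,k},\Lambda_{j,k}\mid\mathcal F)=(UU^\top)_{i,j}.
\end{equation}

Given $(\mathcal F,\Gamma,\Gamma')$, draw the dyad states independently, with $D_{i,k}=a$ having probability
\[
 p_{i,k}(a)\equiv
 \begin{cases}
 \frac14+\frac18\chi(a)\sin\Gamma_{i,k}+\frac18\chi(\bar a)\sin\Gamma_{k,i}&\text{if the dyad is dominant},\\[2pt]
 \frac12|\omega(a)|+\frac14\omega(a)(\sin\Lambda_{i,k}+\sin\Lambda_{k,i})&\text{if it is free},\\[2pt]
 \one\{a\text{ is the planned value of }D_{i,k}\}&\text{if it is residual}.
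 \end{cases}
\]
Here $\bar a$ is $a$ with its two digits exchanged.
These are probability distributions, and $p_{k,i}(\bar a)=p_{i,k}(a)$, so they define a network $G$.
Finally, for each ordered pair $(i,k)$ in a dominant dyad, independently draw $e_{i,k}$ uniformly on $[-2,-1]$ if $g_{i,k}=1$, and uniformly on $[\alpha+1,\alpha+2]$ otherwise.

The pair $(e_{i,k},e_{k,i})$ depends only on the dyad's own draws and on $(\Gamma_{i,k},\Gamma_{k,i})$.
These pairs are therefore independent across dyads.
After integrating out $\Gamma$, the state of a dominant dyad is uniform on $\mathcal D$, so its pair is uniform on $J_D^2$.
Thus every pair has distribution \eqref{eq:mix}, and the shocks $\epsilon_{i,j}=e_{i,j}+\pi_{i,j}+\tau S_{i,j}$ have exactly the joint distribution in Assumption \ref{as:error}.
Moreover, every dyad of $G$ solves \eqref{eq:plan}.

\medskip\noindent\textbf{Step 4: The realized statistics.}
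Fix $i\ne j$ and $z\ge1$.
Each of the following concentration statements fails with probability at most $Ce^{-z}$.

Given $(\mathcal F,\Gamma,\Gamma')$, the summands of $s_{i,j}(G)$ are independent and bounded.
Hence $s_{i,j}(G)$ is within $C\sqrt{z/n}$ of
\[
 \Phi_{i,j}\equiv\frac1n\sum_{k\ne i,j}\sum_{a,b}\psi(a,b)\,p_{i,k}(a)\,p_{j,k}(b).
\]
Given $\mathcal F$, the gradient of $\Phi_{i,j}$ with respect to $(\Gamma,\Lambda)$ has at most $8n$ nonzero entries, each bounded by $C/n$.
The linear map $(\Gamma,\Gamma')\mapsto(\Gamma,\Lambda)$ has norm at most $2$.
By (F1), $\Phi_{i,j}$ is within $C\sqrt{z/n}$ of $\E[\Phi_{i,j}\mid\mathcal F]$.

We now compute this conditional mean.
If $Y$ and $Y'$ are jointly standard normal with covariance $r$, then
\[
 \E\sin Y\sin Y'=\tfrac12\E[\cos(Y-Y')-\cos(Y+Y')]=\exp(-1)\sinh r.
\]
Each sine term has conditional mean zero.
Those in $p_{i,k}$ come from columns $k$ and $i$, and those in $p_{j,k}$ from columns $k$ and $j$.
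Only the terms from column $k$ can therefore be correlated, and $\Gamma_{i,k}$ is independent of $\Gamma_{j,k}$.
With $\bar p_{i,k}=\E[p_{i,k}\mid\mathcal F]$, \eqref{eq:cov} gives
\begin{align*}
 \E[\Phi_{i,j}\mid\mathcal F]
 ={}&\frac1n\sum_{k\ne i,j}\sum_{a,b}\psi(a,b)\,\bar p_{i,k}(a)\,\bar p_{j,k}(b)\\
 &+\frac{\exp(-1)}n\sum_{k\ne i,j}\Big[k_1\one^F_{i,k}\one^D_{j,k}\sinh U_{i,j}
 +k_2\one^D_{i,k}\one^F_{j,k}\sinh U_{j,i}\\
 &\hspace{8em}+k_3\one^F_{i,k}\one^F_{j,k}\sinh\big((UU^\top)_{i,j}\big)\Big].
\end{align*}
The $\bar p_{i,k}$ are independent across dyads, with means $q_{i,k}(\cdot\,;S)$.
By \eqref{eq:fix} and Hoeffding's inequality, the first line is within $C\sqrt{z/n}$ of $S_{i,j}$.
Likewise, $n^{-1}\sum_k\one^F_{i,k}\one^D_{j,k}$ and $n^{-1}\sum_k\one^D_{i,k}\one^F_{j,k}$ are within $C\sqrt{z/n}$ of $p^2$.

The products $(w_{i,l}-\E w_{i,l})(w_{j,l}-\E w_{j,l})$, $l\ne i,j$, are independent, centered, and bounded, with variances at most $Ch^2$.
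Bernstein's inequality gives $|(UU^\top)_{i,j}|\le C\kappa^2(h\sqrt{nz}+z)$.
Since $|\sinh x|\le2|x|$ for $|x|\le1$, we conclude that
\begin{equation}\label{eq:real}
 |s_{i,j}(G)-S_{i,j}-k_0\sinh U_{i,j}|\le C\big[\sqrt{z/n}+\kappa^2(h\sqrt{nz}+z)\big].
\end{equation}

\medskip\noindent\textbf{Step 5: Conclusion.}
We have $\tau k_0\kappa=3h$, $|\E w_{i,j}|\le Ch$, and $|U_{i,j}|\le2|\kappa|$.
Hence, on $\mathcal E$,
\[
 |\tau k_0\sinh U_{i,j}-3hw_{i,j}|\le C(h^2+h\kappa^2).
\]
Take $z=c_1m$ in \eqref{eq:real}, where $c_1\in(0,1]$.
Using $h\le\delta=\tau/m$, $|\kappa|\le C/m$, and $n=m^3/\tau$, we find
\[
 \tau\sqrt{z/n}=\delta\sqrt{c_1\tau},\qquad
 \tau\kappa^2h\sqrt{nz}\le C\delta\sqrt{c_1\tau},\qquad
 \tau\kappa^2z\le Cc_1\delta.
\]
Choosing first $c_1$ small and then $C_0$ large, we obtain
\begin{equation}\label{eq:push}
 |\tau(s_{i,j}(G)-S_{i,j})-3hw_{i,j}|\le C\delta\,(\delta+m^{-2}+\sqrt{c_1})\le h/2.
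\end{equation}
By a union bound, this holds for all $i\ne j$ except with probability
\[
 2n\exp(-c_*m^2)+Cn^2\exp(-c_1m)\le\exp(-c_1m/2).
\]

Now $u_{i,j}=\alpha g_{j,i}+\tau(s_{i,j}(G)-S_{i,j})-e_{i,j}$.
By \eqref{eq:push}, this is within $h/2$ of $\alpha g_{j,i}+3hw_{i,j}-e_{i,j}$.
By \eqref{eq:plan}, the latter exceeds $h$ if $g_{i,j}=1$ and is below $-h$ if $g_{i,j}=0$.
Therefore $G$ is an $(h/2)$-strict equilibrium, and the theorem holds with $c_0=\min\{c_*,c_1\}/2$.
\qed

\subsection*{Proof of Theorem \ref{thm:lower}}

(i) The covariates and statistics are bounded, so $|u_{i,j}(G;\theta)-u_{i,j}(G;\theta_0)|\le C\|\theta-\theta_0\|_\infty$ for every $G$.
If $c$ is small, every $c_0\delta$-strict equilibrium at $\theta_0$ is therefore an equilibrium at every $\theta\in\mathcal B_n$.
Fix an ordering of all networks.
At each $\theta\in\mathcal B_n$, select the first $c_0\delta$-strict equilibrium at $\theta_0$ if there is one, and otherwise the first equilibrium at $\theta$, if any.
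The shocks have the same distribution throughout $\mathcal B_n$, so Theorem \ref{thm:strict} gives the claim.

(ii) Generate the data under $\theta_1$ and $\theta_2$ from the same covariates and shocks.
With probability at least $1-R\exp(-c_0m)$, the two samples consist of the same equilibria.
On this event $\hat\theta$ takes the same value in both, and it is at distance at least $|\theta_1-\theta_2|/2$ from one of the two parameters.
The two error probabilities thus sum to at least $1-R\exp(-c_0m)$.
\qed

\subsection*{A maximal inequality}

For a fixed constant $L'$, let $\M_+$ consist of the members of $\M$ whose off-diagonal entries are within $L'/n$ of $a_i+b_j$, for some scalars with $|a_i|,|b_j|\le L'$.
For $M\in\M^q$, we write $M_{i,j}\in\mathbb R^q$ for the vector of $(i,j)$ entries.

\begin{lemma}\label{lem:max}
Fix $q$ and $K$, and let $(\ln n)^3/n\le\tau\le L$.
Let $(f_{i,j},d_{i,j})$, $i<j$, be independent pairs of random functions on $[-L^2,L^2]^q$, with $|f_{i,j}|\le K$ and $d_{i,j}\ge0$.
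Suppose that, for all $x$, $x'$, and $r\ge0$,
\begin{equation}\label{eq:reg}
 \begin{split}
 |f_{i,j}(x)-f_{i,j}(x')|&\le K\tau\|x-x'\|+K\one\{d_{i,j}(x')\le\tau\|x-x'\|\},\\
 \Pr(d_{i,j}(x')\le r)&\le Kr.
 \end{split}
\end{equation}
Write $f(M)=(f_{i,j}(M_{i,j}))$.
For every fixed $K'$ there is a constant $C$ such that, with probability at least $1-\exp(-K'n\ln n)$,
\[
 \text{(i)}\ \sup_{M\in\M^q}|\G[f(M)-f(0)]|\le Cn^2\delta,\qquad
 \text{(ii)}\ \sup_{M\in\M_+^q}|\G[f(M)-f(0)]|\le Cn^2\sqrt{\tau\ln n/n}.
\]
\end{lemma}

\begin{proof}
(i) We chain down to resolution $1/m$, and then count the thresholds that can still be crossed.
Write $\|M\|_n^2=n^{-2}\sum_{i,j}\|M_{i,j}\|^2$, so that $\sum_{i,j}\|M_{i,j}\|\le n^2\|M\|_n$.

\emph{Chaining.}
An $n\times n$ standard normal matrix has expected operator norm at most $2\sqrt n$.
By \eqref{eq:dual} and (F3), $\M^q$ contains a $2^{-k}$-net $\mathcal N_k$ for $\|\cdot\|_n$ with $\ln|\mathcal N_k|\le Cn4^k$.
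Choose $k_*$ with $m\le2^{k_*}<2m$.
For $M\in\M^q$, let $M^k$ be a nearest point of $\mathcal N_k$, and put $M^{-1}=0$.

We have $\|M^k-M^{k-1}\|_n\le C2^{-k}$.
By \eqref{eq:reg}, the summands of $\G[f(M^k)-f(M^{k-1})]$ are bounded and have total variance at most $Cn^2\tau2^{-k}$.
Apply Bernstein's inequality with $z=Cn(4^k+\ln n)$ to all such pairs of net points.
Since $n\tau=m^3$, we obtain, for all $M$ and $0\le k\le k_*$,
\[
 |\G[f(M^k)-f(M^{k-1})]|\le Cn\big[m^{3/2}(2^{k/2}+2^{-k/2}\sqrt{\ln n})+4^k+\ln n\big],
\]
except with probability $\frac14\exp(-K'n\ln n)$.
Because $\ln n\le m$ and $k_*+1\le Cm$, the sum over $k$ is at most $Cnm^2=Cn^2\delta$.

\emph{The remainder.}
Let $\mathcal K$ be the set of differences $Y$ of two members of $\M$ such that $\|Y\|_n\le1/m$.
Put $\bar\tau=\sqrt q\,\tau$.
For $M'\in\mathcal N_{k_*}$, define
\[
 Q(M')\equiv\max_{Y\in\mathcal K}\sum_{i<j}\one\{d_{i,j}(M'_{i,j})\le\bar\tau|Y_{i,j}|\}.
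\]
Each of the $q$ components of $M-M^{k_*}$ belongs to $\mathcal K$.
Thus \eqref{eq:reg} implies
\begin{equation}\label{eq:rem}
 |\G[f(M)-f(M^{k_*})]|\le Cn^2\tau/m+Kq\,Q(M^{k_*}).
\end{equation}

Fix $M'$, and abbreviate $d_{i,j}=d_{i,j}(M'_{i,j})$.
Let $a_{i,j}=1/\max\{d_{i,j},\delta\}$ and $\phi(x)=\min\{1,x^2\}$.
Then
\[
 \one\{d_{i,j}\le\bar\tau|Y_{i,j}|\}\le\one\{d_{i,j}\le\delta\}+\phi(\bar\tau a_{i,j}Y_{i,j}).
\]
For every $r\ge0$,
\begin{equation}\label{eq:small}
 \E\phi(ra_{i,j})\le\int_0^1\Pr(d_{i,j}\le r/\sqrt x)\,dx\le2Kr.
\end{equation}
Hence $\sum_{i<j}\E\phi(\bar\tau a_{i,j}Y_{i,j})\le Cn^2\delta$ for every $Y\in\mathcal K$.
Taking $r=\delta$ in \eqref{eq:small} also gives $\E a_{i,j}^2\le2K/\delta$.

Let $\Xi$ be the upper triangular matrix with entries $\sigma_{i,j}a_{i,j}$, where the $\sigma_{i,j}$ are independent random signs.
Since $n\delta=m^2\ge\ln n$, (F2) gives
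\[
 \E\|\Xi\|_\op\le C\big(\sqrt{n/\delta}+\sqrt{\ln n}/\delta\big)\le Cn/m.
\]
By (F4) and \eqref{eq:dual},
\[
 \E Q(M')\le Cn^2\delta+C\tau n\,\E\|\Xi\|_\op\le Cn^2\delta.
\]
Finally, $\ln|\mathcal N_{k_*}|+K'n\ln n\le Cnm^2=Cn^2\delta$.
By (F5) and a union bound, $\max_{M'}Q(M')\le Cn^2\delta$ except with probability $\frac14\exp(-K'n\ln n)$.
Together with \eqref{eq:rem}, this proves (i).

(ii) The class $\M_+^q$ contains a net of size $\exp(Cn\ln n)$ that approximates all off-diagonal entries to within $C/n$.
At each net point $M'$, the sum $\G[f(M')-f(0)]$ has variance at most $Cn^2\tau$.
Also, the number of pairs with $d_{i,j}(M'_{i,j})\le C\tau/n$ has mean at most $Cn$.
Apply Bernstein's inequality with $z=Cn\ln n$ to both.
At all net points, except with probability $\frac12\exp(-K'n\ln n)$, the sum is at most $C(\sqrt{n^3\tau\ln n}+n\ln n)$ in absolute value, and the count is at most $Cn\ln n$.
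By \eqref{eq:reg}, passing from $M'$ to a nearby $M$ then costs at most $Cn\ln n$.
This proves (ii), since $\tau\ge\ln n/n$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:upper}}

We may assume that $n$ is large.
Apart from Lemma \ref{lem:max}(i), the proof of (i) uses only two properties of $\delta$:
\begin{equation}\label{eq:two}
 \ln n/n\le\delta,\qquad\tau\sqrt{\ln n/n}\le C\delta.
\end{equation}

\medskip\noindent\textbf{Step 1: Freezing the externalities.}
Let $\eta=(\zeta,\beta_X,\mathbf A,\mathbf B)$ and $l_{i,j}(\eta)=X_{i,j}^\top\beta_X+A_i+B_j$.
For $M\in\M$, put
\[
 t_{i,j}(\eta,M)\equiv(l_{i,j}(\eta)+\tau M_{i,j},\ l_{j,i}(\eta)+\tau M_{j,i},\ \zeta).
\]
All these points lie in a fixed compact box $\mathcal T$.
By Assumption \ref{as:error}, on $\mathcal T$ the probabilities $P_y$ are bounded away from zero and have bounded first and second derivatives.
Letting $t'\to t$ in Assumption \ref{as:id}(ii) shows that $\lambda_{\min}(\I(t))\ge c$ on $\mathcal T$.
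Consequently, both $\ell_{i,j}(t;y)$ and
\[
 \varphi_{i,j}(t;y)\equiv\I(t)^{-1}\partial_t\ell_{i,j}(t;y)
\]
are uniformly bounded and uniformly Lipschitz in $t$.

For $M^\circ\in\M$, let $y_{i,j}(M^\circ)$ be the outcome given by \eqref{eq:oneway} when $\gamma_0^\top s(G)$ is replaced by $\tau M^\circ$.
For nonrandom $M^\circ$, its conditional distribution given $\mathbf V_{i,j}$ is $P_\cdot(t^\circ_{i,j};\mathbf V_{i,j})$, where $t^\circ_{i,j}\equiv t_{i,j}(\eta_0,M^\circ)$.
Define
\[
 \Delta^2=\Delta^2(\eta,M,M^\circ)\equiv\frac2N\sum_{i<j}\|t_{i,j}(\eta,M)-t^\circ_{i,j}\|^2.
\]
For any equilibrium $G$, Assumption \ref{as:stat} provides $M^\circ,\hat M\in\M$ that agree off the diagonal with $\gamma_0^\top s(G)/\tau$ and $\hat\gamma^\top s(G)/\tau$.
Then $y_{i,j}=y_{i,j}(M^\circ)$ and $\hat t_{i,j}=t_{i,j}(\hat\eta,\hat M)$.
We use no other property of the equilibrium.

\medskip\noindent\textbf{Step 2: A uniform bound.}
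Let $\phi_{i,j}(t;y)$ be either $\ell_{i,j}(t;y)$ or a coordinate of $\varphi_{i,j}(t;y)$.
We claim that, with probability at least $1-Ce^{-n}$, for all $\eta$, $M$, and $M^\circ$,
\begin{equation}\label{eq:unif}
 \big|\G[\phi(t(\eta,M);y(M^\circ))-\phi(t(\eta_0,0);y(0))]\big|
 \le Cn^2\big(\delta+\Delta\sqrt{\ln n/n}\big).
\end{equation}

Take a $1/n$-net for $\eta$ in the maximum norm, of size $\exp(Cn\ln n)$.
Replacing $\eta$ by a nearest net point $\eta'$ changes the left side by at most $Cn$.
For each $\eta'$, regard $\phi_{i,j}(t_{i,j}(\eta',M);y_{i,j}(M^\circ))$ as a function $f_{i,j}$ of $x=(M_{i,j},M_{j,i},M^\circ_{i,j},M^\circ_{j,i})$.

The outcome $y_{i,j}(M^\circ)$ is determined by comparing each of $\epsilon_{i,j}$ and $\epsilon_{j,i}$ with two thresholds that are $\alpha_0$ apart.
Let $d_{i,j}(x)$ be the smallest of the four distances between a shock and one of its thresholds.
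Moving from $x'$ to $x$ shifts each threshold by at most $\tau\|x-x'\|$.
The shocks are independent of $\mathbf V_{i,j}$ and have a bounded marginal density, so \eqref{eq:reg} holds.
By Lemma \ref{lem:max}(i) and a union bound over $\eta'$, we can replace $(M,M^\circ)$ by $(0,0)$ at a cost of $Cn^2\delta$.

The remaining summands are bounded by $C\|t_{i,j}(\eta',0)-t_{i,j}(\eta_0,0)\|$.
The root mean square of these nonrandom bounds is at most $C(\Delta+\tau)$, since $1/n\le\tau$.
Hoeffding's inequality with $z=Cn\ln n$, applied to every $\eta'$, bounds the remaining sum by $Cn^2(\Delta+\tau)\sqrt{\ln n/n}$.
In view of \eqref{eq:two}, this proves \eqref{eq:unif}.

We need two more bounds, which hold with probability at least $1-C/n$:
\begin{equation}\label{eq:base}
 \|\G\varphi(t(\eta_0,0);y(0))\|\le Cn\sqrt{\ln n},\qquad
 \sup_{t\in\mathcal T}\|\hat\I(t)-\I(t)\|\le C\sqrt{\ln n}/n.
\end{equation}
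Both follow from Hoeffding's inequality, applied for the second bound on a $1/n$-net of $\mathcal T$.
We work on these events from now on.
They do not depend on which equilibrium is selected.

\medskip\noindent\textbf{Step 3: The first-step error.}
By Pinsker's inequality and Assumption \ref{as:id}(ii), for nonrandom $(\eta,M,M^\circ)$,
\[
 \sum_{i<j}\E\big[\ell_{i,j}(t_{i,j}(\eta,M);y_{i,j}(M^\circ))-\ell_{i,j}(t^\circ_{i,j};y_{i,j}(M^\circ))\big]\le-cn^2\Delta^2.
\]
Apply \eqref{eq:unif} to $\ell$ at $(\hat\eta,\hat M,M^\circ)$ and at $(\eta_0,M^\circ,M^\circ)$.
The objective at $\hat\theta$ is at least its value at $\theta_0$.
Therefore $\hat\Delta\equiv\Delta(\hat\eta,\hat M,M^\circ)$ satisfies $c\hat\Delta^2\le C(\delta+\hat\Delta\sqrt{\ln n/n})$.
By \eqref{eq:two},
\begin{equation}\label{eq:first}
 \hat\Delta^2\le C\delta.
\end{equation}

\medskip\noindent\textbf{Step 4: Proof of (i).}
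Since $\sum_y\partial_tP_y=0$, a Taylor expansion gives, for nonrandom $t$ and $M^\circ$,
\begin{align*}
 \E\varphi_{i,j}(t;y_{i,j}(M^\circ))
 &=\I(t)^{-1}\E\sum_y\frac{\partial_tP_y(t;\mathbf V_{i,j})}{P_y(t;\mathbf V_{i,j})}\big[P_y(t^\circ_{i,j};\mathbf V_{i,j})-P_y(t;\mathbf V_{i,j})\big]\\
 &=t^\circ_{i,j}-t+O(\|t^\circ_{i,j}-t\|^2).
\end{align*}
Let $\varphi^c_{i,j}$ denote $\varphi_{i,j}(t;y_{i,j}(M^\circ))$ minus this mean, evaluated at $t=\hat t_{i,j}$ and at the realized $M^\circ$.
By the second bound in \eqref{eq:base}, uniformly in $i<j$,
\begin{equation}\label{eq:expand}
 \tilde t_{i,j}-t^\circ_{i,j}=\varphi^c_{i,j}+O\big(\|\hat t_{i,j}-t^\circ_{i,j}\|^2+\sqrt{\ln n}/n\big).
\end{equation}
Average the last three coordinates over $i<j$.
By \eqref{eq:two}--\eqref{eq:first},
\[
 \|\tilde\zeta-\zeta_0\|\le C\big(\delta+\hat\Delta\sqrt{\ln n/n}+\hat\Delta^2+\sqrt{\ln n}/n\big)\le C\delta.
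\]

\medskip\noindent\textbf{Step 5: Proof of (ii).}
Let $r_{i,j}=\tilde\mu_{i,j}-\mu_{i,j}(\theta_0)$.
Let $x_{i,j}$ be either the constant $1$ or a coordinate of $X_{i,j}$.
For $W\in\M$, consider
\[
 x_{i,j}W_{i,j}\varphi^{(1)}_{i,j}+x_{j,i}W_{j,i}\varphi^{(2)}_{i,j},
\]
where $\varphi^{(1)}_{i,j}$ and $\varphi^{(2)}_{i,j}$ are the first two coordinates of $\varphi_{i,j}(t_{i,j}(\eta',M);y_{i,j}(M^\circ))$.
This is a function of the $(i,j)$ and $(j,i)$ entries of $(W,M,M^\circ)$.
It vanishes at zero and satisfies \eqref{eq:reg} with $L$ in place of $\tau$.
Apply Lemma \ref{lem:max}(i) with that value, and take a union bound over $\eta'$ as in Step 2.
With \eqref{eq:first} and \eqref{eq:expand}, we obtain, outside a further event of probability $Ce^{-n}$,
\begin{equation}\label{eq:weak}
 \sup_{W\in\M}\Big|\frac1N\sum_{i\ne j}x_{i,j}W_{i,j}r_{i,j}\Big|\le Cn^{-1/3}.
\end{equation}

Consider any off-diagonal array $v$, with row means $v_{i\cdot}$, column means $v_{\cdot i}$, and overall mean $\bar v$.
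Its least squares fit $a_i+b_j$, with $\sum_ia_i=0$, solves
\[
 v_{i\cdot}-\bar v=a_i-\frac{b_i-\bar v}{n-1},\qquad
 v_{\cdot i}-\bar v=(b_i-\bar v)-\frac{a_i}{n-1}.
\]
It follows that
\begin{equation}\label{eq:twoway}
 |a_i|+|b_i|\le C(|v_{i\cdot}|+|v_{\cdot i}|+|\bar v|).
\end{equation}

By \eqref{eq:twoway}, each coordinate of $\ddot\xi$ is a coordinate of $X$ or $s$ minus two bounded arrays, one depending only on $i$ and the other only on $j$.
The latter arrays are bounded multiples of members of $\M$.
Hence \eqref{eq:weak} gives $\|N^{-1}\sum_{i\ne j}\ddot\xi_{i,j}r_{i,j}\|\le Cn^{-1/3}$.
The Frisch--Waugh formula now yields the bound for $(\tilde\beta_X,\tilde\gamma)$.

Next, take $W_{i,j}=\mathrm{sign}(r_{i\cdot})$ and $W_{i,j}=\mathrm{sign}(r_{\cdot j})$ in \eqref{eq:weak}.
This gives $n^{-1}\sum_i(|r_{i\cdot}|+|r_{\cdot i}|)\le Cn^{-1/3}$.
The errors in $(\tilde{\mathbf A},\tilde{\mathbf B})$ are the two-way fit of the array
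\[
 r_{i,j}-X_{i,j}^\top(\tilde\beta_X-\beta_{0,X})-s_{i,j}^\top(\tilde\gamma-\gamma_0).
\]
Since $\lambda_n\le C$, \eqref{eq:twoway} completes the proof of (ii).

\medskip\noindent\textbf{Step 6: Proof of (iii).}
With additive kernels, $M^\circ$ and $\hat M$ belong to $\M_+$ for a suitable $L'$.
The number $\sqrt{\tau\ln n/n}$ satisfies \eqref{eq:two} in place of $\delta$.
Steps 1--4 therefore apply with $\M_+$ in place of $\M$, and with Lemma \ref{lem:max}(ii) in place of Lemma \ref{lem:max}(i).
\qed

\subsection*{Proof of Theorem \ref{thm:minimax}}

The upper bound is Theorem \ref{thm:upper}(i), applied to one network.
For the lower bound, let $\zeta_0$ be the center of $\mathcal Z$, and let $\gamma_0=\tau\gamma_*$.
Apply Theorem \ref{thm:lower}(ii) to $\theta_0$ and to the point obtained by adding a small multiple of $\delta$ to the component of interest.
Since $m/\ln n\to\infty$, we have $n^K\exp(-c_0m)\to0$.
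\qed

\section{Supplementary Materials}

\subsection{Proof of Lemma \ref{lem:probit}}

As functions of $v$, both $-\partial^2_{v_1v_2}P_{10}(t;v)$ and $-\partial^2_{v_1v_2}P_{01}(t;v)$ are bivariate normal densities.
They have variances $\beta_V^{-2}$ and correlation $\rho$, and their means are
\[
 -(\mu,\ \mu'+\alpha)/\beta_V\quad\text{and}\quad-(\mu+\alpha,\ \mu')/\beta_V.
\]
Their logarithms are quadratic polynomials in $v$, whose coefficients are determined by their values on the square.
These coefficients determine the means and the covariance matrix, and hence $t$, through a smooth map.
Thus the map $t\mapsto(P_{10}(t;\cdot),P_{01}(t;\cdot))$, with values in $L^2$ of the square, is injective.

Its derivative is also injective.
If a directional derivative vanishes on the square, so do the derivatives of the two log densities in that direction.
The derivatives of the polynomial coefficients then vanish, and the direction must be zero.

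Suppose that Assumption \ref{as:id}(ii) fails.
Then there are convergent sequences $t_k\ne t'_k$ in $\mathcal T$ along which the $L^2$ distance between the images is $o(\|t_k-t'_k\|)$.
If the two limits differ, this contradicts injectivity.
If they agree, a limit point of $(t_k-t'_k)/\|t_k-t'_k\|$ is a unit vector in the kernel of the derivative, which is again a contradiction.
\qed

\subsection{The rank condition in Remark \ref{rem:rank}}\label{app:rank}

Let $I_1,I_2$ be the sets with high and low sender effects, and $J_1,J_2$ those with high and low receiver effects.
After passing to subsets, we may assume that the four sets are disjoint and have sizes of order $n$.
Put
\[
 a_i=\frac{\one\{i\in I_1\}}{|I_1|}-\frac{\one\{i\in I_2\}}{|I_2|},\qquad
 b_j=\frac{\one\{j\in J_1\}}{|J_1|}-\frac{\one\{j\in J_2\}}{|J_2|}.
\]
Since $0\le s_{i,k}\le1$, every equilibrium satisfies
\begin{align*}
 g_{i,k}&\ge\one\{\epsilon_{i,k}\le A_i+B_k-L|\beta_V|+\min(\gamma,0)\},\\
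 g_{i,k}&\le\one\{\epsilon_{i,k}\le A_i+B_k+L|\beta_V|+\alpha+\max(\gamma,0)\}.
\end{align*}
The CDF $F$ is continuous and strictly increasing.
By the gap condition and Hoeffding's inequality, for large $n$ and with probability at least $1-Cne^{-cn}$, every equilibrium has $\sum_ia_ig_{i,k}\ge c$ and $\sum_jb_jg_{k,j}\ge c$ for all $k$.
The weights $a_ib_j$ annihilate the sender and receiver dummies, so
\[
 \sum_{i\ne j}a_ib_j\ddot\xi_{i,j}=\frac1n\sum_k\Big(\sum_ia_ig_{i,k}\Big)\Big(\sum_jb_jg_{k,j}\Big)\ge c^2.
\]
By the Cauchy--Schwarz inequality, the left side is at most $\|a\|\,\|b\|\sqrt{N\lambda_n}\le C\sqrt{\lambda_n}$.
Hence $\lambda_n$ is bounded away from zero.
\qed

\end{document}
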